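\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{On Studentization by the Square Root of a Wishart Matrix:\\
Exact Distribution and Sharp Distance to the Multivariate $t$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

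\begin{abstract}
Dividing a centered normal variable by an independent sample standard deviation
removes the unknown variance. In dimension $p\ge2$, multiplying by the symmetric
inverse square root of a Wishart matrix does not remove the unknown covariance.
We determine how much of it is left. Let $W\sim W_p(m,\Sigma)$, $m\ge p$, and
$Z\sim N_p(0,\Sigma)$ be independent, and put $T=W^{-1/2}Z$. We first show that
the law of $T$ determines $\Sigma$ up to a scalar factor. We then prove that, for
$m\ge2p+10$ and every $\Sigma$, the total variation distance from $T$ to the
spherical $t$ law obtained at $\Sigma=I$ is within absolute constant factors of
$\min\{1,\|H\|/m\}$. Here $\|H\|$ is the Euclidean norm of the Bradley--Terry scores
of the eigenvalues of $\Sigma^{1/2}$. If $p/m\to0$, the distance equals
$\erf(\|H\|/(4m))+o(1)$. The vector $T$ is asymptotically pivotal, uniformly in
$\Sigma$, if and only if $p=o(m^{2/3})$, and a correction computed from $W$ alone
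extends this range to $p=o(m^{3/4})$. Each result is proved in a version for any
number of vectors Studentized by the same matrix.
\end{abstract}

\section{Introduction}

A Wishart matrix has two standard square roots, the triangular Bartlett factor and
the symmetric positive definite root. \citet{Liu} recently studied the second,
giving its density for a general scale matrix and a quantitative Gaussian limit for
identity scale. The oldest statistical use of a square root, however, is to divide
by it, as in Student's ratio. In several dimensions the symmetric root is a natural
divisor because it commutes with rotations of the coordinates, and the resulting
operation is known as Mahalanobis or ZCA whitening \citep{KLS}. This paper asks how
much of the population covariance survives when a new Gaussian observation is
whitened in this way.

That something survives has long been known. \citet{OR} proved that a triangular
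root gives analogues of $t$ and $F$ whose laws are free of $\Sigma$. \citet{Davis}
showed by a counterexample that this fails for the symmetric root; see also
\citet{Perlman}. These are the closest earlier results. The usual constructions of
the matrix $t$ and beta laws avoid the difficulty, either by giving the numerator
identity covariance or by pooling the numerator into the Wishart matrix
\citep{OR,Dickey}. In fixed dimension the effect vanishes in the limit, since both
roots lead to the standard normal law \citep{VMK}.

In growing dimension, sharp total variation results are available for the Wishart
matrix itself, whose Gaussian approximation has its threshold at $m\asymp p^3$
\citep{JL,BDER,RR,Meyer}. Recent work on Studentized statistics treats Hotelling's
$T^2$ \citep{LPZ} and the normal approximation of the standard matrix $t$ law
\citep{GOR}. Neither object is affected by the choice of root. We know of no earlier
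result that says which features of $\Sigma$ remain after Studentization, or how
large their effect is in terms of $p$, $m$ and $\Sigma$.

The statistic we study is the following.

\begin{definition}
Let $m\ge p\ge2$ and $k\ge1$ be integers, and put $n=m+k$. Let $W\sim W_p(m,\Sigma)$
with $\Sigma>0$, and let $Z$ be an independent $p\times k$ matrix with i.i.d.\
$N_p(0,\Sigma)$ columns. With $V=W^{1/2}$ the positive definite root, set
\[
T_\Sigma=V^{-1}Z.
\]
\end{definition}

Thus $T_I$ has the standard matrix $t$ law, which for $k=1$ is a spherical
multivariate $t$ law with $m-p+1$ degrees of freedom. The answer to our question is
expressed through one matrix function.

\begin{definition}
For $V>0$ with eigenvalues $\delta_i$ and orthonormal eigenvectors $u_i$, let
\[
h(V)=\sum_{i=1}^p\Big(\sum_{j=1}^p\frac{\delta_i-\delta_j}{\delta_i+\delta_j}\Big)u_iu_i^\top .
\]
With $\|\cdot\|$ the Frobenius norm, put
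\[
H=h(\Sigma^{1/2}),\qquad \theta=\|H\|\sqrt{\frac{k}{mn}} .
\]
\end{definition}

The $i$th eigenvalue of $h(V)$ is the expected number of wins minus losses of player
$i$ in a round-robin Bradley--Terry tournament with strengths
$\delta_1,\dots,\delta_p$.

The answer has two parts. Qualitatively, Studentization removes nothing but the
overall scale: $T_\Sigma$ and $T_{\Sigma'}$ have the same law only if $\Sigma'$ is a
multiple of $\Sigma$. Quantitatively, for $m\ge2p+10$,
\[
c\min\{1,\theta\}\le\dtv(T_\Sigma,T_I)\le C\min\{1,\theta\},
\]
with no restriction on $k$ or on the condition number of $\Sigma$. When $p/m\to0$
the distance is $\erf(\theta/4)+o(1)$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line
to line. We write $|A|$ for the determinant, $\|A\|_\op$ for the operator norm, and
$\langle A,B\rangle=\tr(A^\top B)$. For a $p\times p$ matrix $A$ we put
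$A_1=A\otimes I$ and $A_2=I\otimes A$, so that $\|A_1\|=\|A_2\|=\sqrt p\,\|A\|$.
For probability measures, $\dtv(P,Q)=\frac12\int|dP-dQ|$,
$d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\KL$ is relative entropy. Recall that
$\dtv^2\le d_H^2\le\KL$. Finally, $Y$ always denotes a $p\times k$ matrix of i.i.d.\
standard normal entries, independent of the matrices that multiply it.

Section 2 gives the density of $T_\Sigma$ and shows that it identifies $\Sigma$ up
to scale. Section 3 approximates $T_\Sigma$ by an elliptical $t$ law and derives
the corrected statistic. Section 4 finds the exact order and the limit of the
distance to $T_I$. Examples are in Section 5, and Section 6 concludes.

\section{Exact distribution of $W^{-1/2}Z$}

We start from the density of the square root. For $V>0$ with eigenvalues $\delta_i$,
define the scale invariant function
\[
J(V)=\prod_{i<j}\frac{\delta_i+\delta_j}{\sqrt{\delta_i\delta_j}} .
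\]

\begin{proposition}\label{prop:V}
On the cone of positive definite matrices, $V=W^{1/2}$ has density
\[
\frac{2^{p-mp/2}}{\Gamma_p(m/2)\,|\Sigma|^{m/2}}\;|V|^{m-(p+1)/2}\,J(V)\,
\exp\Big(-\frac12\tr(\Sigma^{-1}V^2)\Big),
\]
where $\Gamma_p$ is the multivariate gamma function.
\end{proposition}

This is the density in \citet[Section 2]{Liu}, rewritten in terms of $J$. We will
also use the standard fact that the measure $|V|^{-(p+1)/2}dV$ is invariant under
$V\mapsto AVA^\top$, for invertible $A$, and under $V\mapsto V^{-1}$.

The next lemma shows that $h$ is a logarithmic gradient of $J$. Let $\mathcal P$
be the set of symmetric matrices of trace zero whose eigenvalues
$a_1\ge\dots\ge a_p$ satisfy
\[
a_1+\dots+a_j<j(p-j),\qquad 1\le j<p.
\]

\begin{lemma}\label{lem:h}
The functions $J$ and $h$ are smooth, and for every $p\times p$ matrix $X$,
\begin{gather}
J(V)^2=2^{-p}|V|^{-p}|V_1+V_2|,\qquad
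\tr(h(V)X)=\tr\{(V_1+V_2)^{-1}(V_1-V_2)X_1\},\label{eq:tensor}\\
d\log J(V)=\tfrac12\tr\{h(V)V^{-1}dV\}.\label{eq:dJ}
\end{gather}
Moreover $h(V)\in\mathcal P$, $\|h(V)\|_\op\le p-1$, and
$\sup_V\|h(V)\|^2=p(p^2-1)/3$.
\end{lemma}

\begin{proof}
Both identities in \eqref{eq:tensor} are read off in the basis $u_i\otimes u_j$, and
they imply smoothness. Differentiating the first gives
\[
2\,d\log J=2\tr\{(V_1+V_2)^{-1}dV_1\}-p\tr(V^{-1}dV)
=\tr\{(V_1+V_2)^{-1}(V_1-V_2)(V^{-1}dV)_1\},
\]
which is \eqref{eq:dJ}. If $\delta_1\ge\dots\ge\delta_p$, the eigenvalues of $h(V)$
are in the same order, and the first $j<p$ of them sum to
$\sum_{i\le j<l}(\delta_i-\delta_l)/(\delta_i+\delta_l)<j(p-j)$. Their total is zero.
Hence they are majorized by $\rho=(p-1,p-3,\dots,1-p)$, a vector of squared norm
$p(p^2-1)/3$. They tend to $\rho$ when all ratios $\delta_{i+1}/\delta_i$ tend to zero.
\end{proof}

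Given $V$, the columns of $T_\Sigma$ are normal with precision matrix
$V\Sigma^{-1}V$. We compute the Laplace transform and the mean of this matrix.

\begin{lemma}\label{lem:laplace}
For $B>0$, let $U=(B^{1/2}WB^{1/2})^{1/2}$. Then
\begin{equation}\label{eq:laplace}
\E\exp\Big(-\frac12\tr\{(B-I)V\Sigma^{-1}V\}\Big)
=|B|^{-m/2}\,\E\,\frac{J(B^{-1/2}UB^{-1/2})}{J(U)},
\end{equation}
and
\begin{equation}\label{eq:mean}
\E[V\Sigma^{-1}V]=mI+\E\,h(V).
\end{equation}
\end{lemma}

\begin{proof}
Write the left side of \eqref{eq:laplace} as an integral against the density in
Proposition~\ref{prop:V}. The exponent becomes $-\frac12\tr(\Sigma^{-1}VBV)$.
Substitute $V=B^{-1/2}UB^{-1/2}$ and put $\Sigma'=B^{1/2}\Sigma B^{1/2}$. Then
\[
\tr(\Sigma^{-1}VBV)=\tr(\Sigma'^{-1}U^2),\qquad
|\Sigma|^{-m/2}|V|^m=|B|^{-m/2}|\Sigma'|^{-m/2}|U|^m,
\]
and $|V|^{-(p+1)/2}dV$ is unchanged. Proposition~\ref{prop:V} with scale $\Sigma'$
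now gives \eqref{eq:laplace}.

Next take $B=e^{\epsilon X}$ with $X$ symmetric. By \eqref{eq:dJ},
\[
\log\frac{J(B^{-1/2}UB^{-1/2})}{J(U)}
=-\frac12\int_0^\epsilon\tr\{X\,h(e^{-tX/2}Ue^{-tX/2})\}\,dt .
\]
Since $h$ is bounded and continuous, the right side of \eqref{eq:laplace} has
derivative $-\frac12\tr\{X(mI+\E h(V))\}$ at $\epsilon=0$. The left side may be
differentiated under the expectation because $\tr(V\Sigma^{-1}V)\sim\chi^2_{mp}$.
Its derivative is $-\frac12\tr\{X\,\E[V\Sigma^{-1}V]\}$, and \eqref{eq:mean} follows.
\end{proof}

\begin{theorem}\label{thm:density}
Let $\widetilde W\sim W_p(n,\Sigma)$ and
$\gamma=\pi^{-pk/2}\Gamma_p(n/2)/\Gamma_p(m/2)$. For $t\in\mathbb R^{p\times k}$, put
$B=I+tt^\top$ and $U=(B^{1/2}\widetilde WB^{1/2})^{1/2}$. The density of $T_\Sigma$ is
\[
f_\Sigma(t)
=\gamma\,\E\exp\Big(-\frac12\tr(t^\top\widetilde W^{1/2}\Sigma^{-1}\widetilde W^{1/2}t)\Big)
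=\gamma\,|B|^{-n/2}\;\E\,\frac{J(B^{-1/2}UB^{-1/2})}{J(U)} .
\]
In particular, $f_I(t)=\gamma|B|^{-n/2}$.
\end{theorem}

\begin{proof}
Given $V$, the density of $T_\Sigma$ is
$(2\pi)^{-pk/2}|\Sigma|^{-k/2}|V|^k\exp(-\frac12\tr(t^\top V\Sigma^{-1}Vt))$.
The factor before the exponential turns the density in Proposition~\ref{prop:V}
into $\gamma$ times the same density with $n$ degrees of freedom. This gives the
first expression, and \eqref{eq:laplace} gives the second. For $\Sigma=I$ the first
expectation is the Wishart Laplace transform $|B|^{-n/2}$.
\end{proof}

We can now say exactly what the law of $T_\Sigma$ retains.

\begin{theorem}\label{thm:ident}
Let $m\ge p\ge2$ and $k\ge1$.
\begin{enumerate}
\item[(a)] The map $\Sigma\mapsto\E[W^{1/2}\Sigma^{-1}W^{1/2}]-mI$ is a bijection
from $\{\Sigma>0:|\Sigma|=1\}$ onto $\mathcal P$.
\item[(b)] $T_\Sigma$ and $T_{\Sigma'}$ have the same law if and only if
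$\Sigma'$ is a scalar multiple of $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:mean} the map is $\Sigma\mapsto\E h(V)$. It takes values in
$\mathcal P$ by Lemma~\ref{lem:h} and Jensen's inequality, the sum of the $j$ largest
eigenvalues being convex. It commutes with orthogonal conjugation. Conjugating by
diagonal sign matrices shows that it sends diagonal matrices to diagonal matrices.

Let $W_0\sim W_p(m,I)$. For $x\in\mathbb R^p$ put $D_x=\diag(e^{x_i})$,
$V(x)=(D_xW_0D_x)^{1/2}$ and $\phi(x)=2\log J(V(x))$. This corresponds to
$\Sigma=D_x^2$. Let a dot denote differentiation in a direction $v$, and put
$X=\diag(v)$, so that $\dot W=XW+WX$. Since $h(V)$ commutes with $V$,
\eqref{eq:dJ} gives
\[
\dot\phi=\tfrac12\tr\{h(V)W^{-1}\dot W\}=\tr\{h(V)X\}.
\]
Suppose $V(x)$ has simple spectrum. Let $\eta_i$ be the eigenvalue of $h(V)$ at
$u_i$, and let $y_{ij}=u_i^\top Xu_j$. First-order perturbation theory gives
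$\dot\delta_i=\delta_iy_{ii}$ and
$u_j^\top\dot u_i=y_{ij}(\delta_i^2+\delta_j^2)/(\delta_i^2-\delta_j^2)$ for $j\ne i$.
Therefore
\[
\ddot\phi=\sum_{i<j}\frac{2\delta_i\delta_j}{(\delta_i+\delta_j)^2}(y_{ii}-y_{jj})^2
+\sum_{i\ne j}\frac{\eta_i-\eta_j}{\delta_i^2-\delta_j^2}(\delta_i^2+\delta_j^2)\,y_{ij}^2 .
\]
All coefficients are positive, so $\ddot\phi>0$ unless $X$ is a multiple of $I$.
For each $x$ the spectrum is almost surely simple. Integrating along a segment and
using Fubini's theorem, we get
$\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle>0$ almost surely, for any distinct
$x,x'$ in $\mathbb R^p_0=\{x:\sum x_i=0\}$.

The $\delta_i$ are the singular values of $D_xW_0^{1/2}$. Hence the ordered
$\log\delta_i$ differ from the ordered $x_i$ by at most $\frac12\|\log W_0\|_\op$,
which is integrable. As $0\le2\log(2\cosh(y/2))-|y|\le2\log2$, the function
$\Phi=\E\phi$ is finite and
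\begin{equation}\label{eq:growth}
\sup_x\Big|\Phi(x)-\sum_{i<j}|x_i-x_j|\Big|<\infty .
\end{equation}
Since $h$ is bounded, $\Phi$ is $C^1$ and $\E h(V(x))=\diag(\nabla\Phi(x))$. We have
shown that
\begin{equation}\label{eq:monotone}
\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle>0
\qquad\text{for distinct }x,x'\in\mathbb R_0^p .
\end{equation}

Let $\diag(a)\in\mathcal P$. For some $\epsilon>0$, the $j$ largest entries of $a$
sum to at most $(1-\epsilon)j(p-j)$ for every $j$. Rearrangement and summation by
parts give $\langle a,x\rangle\le(1-\epsilon)\sum_{i<j}|x_i-x_j|$. By
\eqref{eq:growth}, $\Phi(x)-\langle a,x\rangle$ attains its minimum on
$\mathbb R_0^p$. At the minimizer $\nabla\Phi=a$, since both vectors lie in
$\mathbb R^p_0$. Together with equivariance, this proves surjectivity.

For injectivity, note that $\Phi$ is symmetric in its arguments, and apply
\eqref{eq:monotone} with $x'$ obtained by exchanging $x_i$ and $x_j$. It follows that
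$\partial_i\Phi-\partial_j\Phi$ has the sign of $x_i-x_j$, and vanishes when $x_i=x_j$.
Thus $\E h(V)$ and $\Sigma$ have the same eigenspaces in the same order. By
\eqref{eq:monotone} again, the ordered eigenvalues of $\E h(V)$ determine those of
$\Sigma$ when $|\Sigma|=1$.

(b) Rescaling $\Sigma$ does not change the law of $T_\Sigma$. Conversely, that law
determines the continuous function $f_\Sigma$. If $t$ has first column $\epsilon v$
and all other columns zero, Theorem~\ref{thm:density} gives
\[
\lim_{\epsilon\to0}\frac{2}{\epsilon^2}\Big(1-\frac{f_\Sigma(t)}{\gamma}\Big)
=v^\top\E[\widetilde W^{1/2}\Sigma^{-1}\widetilde W^{1/2}]\,v .
\]
Now apply (a) with $n$ in place of $m$.
\end{proof}

Part (a) is a Wishart analogue of the theorem of \citet{Zermelo} that tournament
scores determine strengths. The convex duality in its proof is the usual argument
for the mean value map of an exponential family \citep{BN}.

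\begin{remark}\label{rem:bartlett}
The Bartlett decomposition lies on the boundary of this family. Take
$\Sigma^{1/2}=\diag(1,\epsilon,\dots,\epsilon^{p-1})$ and
$W=\Sigma^{1/2}W_0\Sigma^{1/2}$. The matrix $A=\Sigma^{-1/2}V$ has positive diagonal
and satisfies $AA^\top=W_0$ and $A_{ij}=\epsilon^{j-i}A_{ji}$. As $\epsilon\to0$ it
therefore converges to the lower triangular Bartlett factor $L$ of $W_0$, and
$T_\Sigma$ converges in law to $L^{-1}Y$. The matrix $\E[L^\top L]-mI=\diag(\rho)$ is
an extreme point of the closure of $\mathcal P$.
\end{remark}

\begin{remark}\label{rem:F}
The density $f_\Sigma(t)$ depends on $t$ only through $tt^\top$. Hence
$\dtv(T_\Sigma,T_{\Sigma'})$ is also the distance between the laws, under $\Sigma$ and
$\Sigma'$, of the matrix $F$ ratio $W^{-1/2}(ZZ^\top)W^{-1/2}$.
\end{remark}

\section{Asymptotic distribution of $W^{-1/2}Z$}

The exact density does not show how large the dependence on $\Sigma$ is. The main
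result of this section is that, for small $p/m$, the dependence amounts to a
deterministic linear distortion. Put
\[
\Psi=I-\frac Hm .
\]
If $m\ge2p$, then $\frac12I\le\Psi\le\frac32I$ by Lemma~\ref{lem:h}.

\begin{theorem}\label{thm:approx}
Let $m\ge2p+10$. For all $k\ge1$ and $\Sigma>0$,
\[
\dtv(T_\Sigma,T_I)\le C\theta,\qquad
\dtv\big(T_\Sigma,\Psi^{1/2}T_I\big)\le C\theta\sqrt{\frac pm}.
\]
\end{theorem}

The distortion can be estimated from $W$ and removed. The resulting statistic is
still linear in $Z$ and equivariant under rotations.

\begin{corollary}\label{cor:correct}
Let $m\ge2p+10$ and $\widehat\Psi=I-h(W^{1/2})/m$. Then
\[
\sup_{\Sigma>0}\dtv\big(\widehat\Psi^{-1/2}W^{-1/2}Z,\;T_I\big)\le C\sqrt{\frac{kp^4}{m^3}} .
\]
\end{corollary}

To prove the theorem, we write all three laws as Gaussian mixtures over one convex
cone and compare the mixing measures. We need two known results. A probability
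measure on an open convex subset of a Euclidean space is called
\emph{$\alpha$-log-concave} if it has density $e^{-u}$ with $u(x)-\alpha\|x\|^2/2$
convex.

\begin{proposition}[\citealp{BE,BL,OV}]\label{prop:lsi}
Let $\nu$ be $\alpha$-log-concave with $\alpha>0$. Then
$\Var_\nu f\le\alpha^{-1}\E_\nu\|\nabla f\|^2$ for smooth $f$, and
$\nu(|f-\E_\nu f|>t)\le2e^{-\alpha t^2/2}$ for $1$-Lipschitz $f$. If a probability
measure $\mu$ has a smooth positive density with respect to $\nu$, then
\[
\KL(\mu\|\nu)\le\frac1{2\alpha}\E_\mu\Big\|\nabla\log\frac{d\mu}{d\nu}\Big\|^2,
\]
and there is a coupling $(G,G')$ of $\mu$ and $\nu$ with
$\E\|G-G'\|^2\le2\KL(\mu\|\nu)/\alpha$.
\end{proposition}

Applying the variance bound to $f$ and to $(f-\E_\nu f)^2$, and using the
Cauchy--Schwarz inequality, gives for $f\in L^4(\nu)$
\begin{equation}\label{eq:L4}
\E_\nu(f-\E_\nu f)^4\le C\alpha^{-2}\,\E_\nu\|\nabla f\|^4 .
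\end{equation}

\begin{proposition}\label{prop:sv}
The extreme singular values of a $p\times m$ standard Gaussian matrix with
$m\ge p+4$ satisfy, for $t\ge1$,
\[
\Pr\big(\sigma_{\max}\ge\sqrt m+\sqrt p+t\big)\le e^{-t^2/2},\qquad
\Pr\Big(\sigma_{\min}^{-1}\ge\frac{e\sqrt m\,t}{m-p+1}\Big)\le t^{-(m-p+1)} .
\]
\end{proposition}

The first bound is in \citet{DS}. The second is due to \citet{CD}, in the form given
by \citet[Proposition 10.4]{HMT}.

For the rest of this section, $m\ge2p+10$. By equivariance we may take
$S=\Sigma^{1/2}=\diag(s_1,\dots,s_p)$. Then $H=\diag(h_1,\dots,h_p)$, where
\[
h_i=\sum_j\tau_{ij},\qquad \tau_{ij}=\frac{s_i-s_j}{s_i+s_j}.
\]
Let $\tau=(S_1+S_2)^{-1}(S_1-S_2)$ be the $p^2\times p^2$ diagonal matrix with entries
$\tau_{ij}$. Equip the linear space $\mathcal L=\{G:SG\text{ is symmetric}\}$ with the
Frobenius norm, and let $\mathcal C=\{G\in\mathcal L:SG>0\}$. For $G\in\mathcal C$, the
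matrices $GS^{-1}=S^{-1}(SG)S^{-1}$ and $SG^{-1}=S(SG)^{-1}S$ are also positive
definite. In particular $G^{-1}\in\mathcal C$. We write
\[
F=G^{-1},\qquad K=\max\{\|G\|_\op,\|F\|_\op\}\ge1,\qquad \varepsilon=\|G-I\|_\op .
\]
Define probability measures on $\mathcal C$ by
\begin{align*}
\mu(dG)&\propto|G|^{m-(p+1)/2}\,J(SG)\,e^{-m\|G\|^2/2}\,dG,\\
\nu_A(dG)&\propto|G|^{m-(p+1)/2}\,J(GS^{-1})\,e^{-m\tr(AG^\top G)/2}\,dG,
\qquad A\in\{I,\Psi\}.
\end{align*}
For any invertible $G$, let $P_G$ be the law of $G^{-1}Y/\sqrt m$.

\begin{lemma}\label{lem:mix}
\begin{enumerate}
\item[(a)] $T_\Sigma$ has law $\int P_G\,\mu(dG)$, and $A^{1/2}T_I$ has law
$\int P_G\,\nu_A(dG)$. Under $\mu$, $mGG^\top\sim W_p(m,I)$.
\item[(b)] $\mu$ is $m$-log-concave and $\nu_A$ is $(m/2)$-log-concave.
\item[(c)] $\E K^{12}\le C$ under each of the three measures, and
$\E_\mu\varepsilon^4\le C(p/m)^2$.
\end{enumerate}
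\end{lemma}

\begin{proof}
(a) By Proposition~\ref{prop:V}, $\mu$ is the law of $S^{-1}W^{1/2}/\sqrt m$. Writing
$Z=SY$ gives the claims about $\mu$. By the same proposition, under $\nu_A$ the matrix
$\sqrt m\,GS^{-1}$ is the square root of a $W_p(m,(SAS)^{-1})$ matrix. Hence
$mG^\top G\sim W_p(m,A^{-1})$. This is the law of the conditional precision matrix of
the columns of $A^{1/2}T_I$.

(b) By \eqref{eq:tensor}, $|V|^{m-(p+1)/2}J(V)$ is a multiple of
$|V|^{m-p-1/2}|V_1+V_2|^{1/2}$, which is log-concave on $V>0$. Both $SG$ and $GS^{-1}$
are linear in $G$, and $A\ge\frac12I$.

(c) In each case the singular values of $\sqrt m\,G$ are, up to a factor between
$1/\sqrt2$ and $\sqrt2$, those of a $p\times m$ standard Gaussian matrix. Since
$m-p+1\ge\max\{m/2,13\}$, Proposition~\ref{prop:sv} gives $\E K^{12}\le C$.

The measure $\mu$ is invariant under conjugation by diagonal sign matrices, so
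$\E_\mu G$ is diagonal. Also $G_{ii}>0$, $\Var_\mu G_{ij}\le1/m$, and
\[
1=\E_\mu(GG^\top)_{ii}=(\E_\mu G_{ii})^2+\sum_j\Var_\mu G_{ij}.
\]
Thus $\|\E_\mu G-I\|_\op\le p/m$. For unit vectors $u,v$, the function $u^\top Gv$ is
$1$-Lipschitz. A union bound over a $\frac14$-net of the sphere with at most $9^p$
points gives
$\mu(\|G-\E_\mu G\|_\op>2t)\le2\cdot81^pe^{-mt^2/2}$. Integrating this tail finishes
the proof.
\end{proof}

\begin{lemma}\label{lem:tau}
$p\|\tau\|^2\le3\|H\|^2$.
\end{lemma}

\begin{proof}
We have $\tau_{ij}=\tanh(\frac12\log(s_i/s_j))$. The addition formula gives
$\tau_{ij}+\tau_{jl}+\tau_{li}=-\tau_{ij}\tau_{jl}\tau_{li}$. Each factor has modulus
at most one, so
\[
(\tau_{ij}+\tau_{jl}+\tau_{li})^2\le\tfrac13(\tau_{ij}^2+\tau_{jl}^2+\tau_{li}^2).
\]
Sum over $i,j,l$ and use $\sum_{i,j,l}\tau_{ij}\tau_{jl}=-\|H\|^2$. The result is
$3p\|\tau\|^2-6\|H\|^2\le p\|\tau\|^2$.
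\end{proof}

The next lemma is the key estimate. It says that $\log(d\mu/d\nu_I)$ is nearly linear,
with an error that does not involve the condition number of $\Sigma$.

\begin{lemma}\label{lem:grad}
Let $\ell(G)=\log J(SG)-\log J(GS^{-1})$. For $G\in\mathcal C$ and $X\in\mathcal L$,
\[
|\partial_X\ell(G)-\tr(HX)|\le11\,K^2\varepsilon\,\|H\|\,\|X\| .
\]
\end{lemma}

\begin{proof}
In this proof put $V=SG$ and $V'=GS^{-1}$. Define the linear functions of $G$
\begin{align*}
M(G)&=(S_1+S_2)^{-1}(V_1+V_2)=\tfrac12(G_1+G_2)+\tfrac12\tau(G_1-G_2),\\
N(G)&=(V'_1+V'_2)(S_1^{-1}+S_2^{-1})^{-1}=\tfrac12(G_1+G_2)-\tfrac12(G_1-G_2)\tau .
\end{align*}
By \eqref{eq:tensor}, $2\ell=\log|M|-\log|N|+\text{const}$. Hence
\begin{equation}\label{eq:dl}
4\,\partial_X\ell=\tr\{(M^{-1}-N^{-1})(X_1+X_2)\}
+\tr\{(M^{-1}\tau+\tau N^{-1})(X_1-X_2)\}.
\end{equation}
The matrices $\Omega=(V_1+V_2)^{-1}V_1$ and $\Omega'=V_1'(V_1'+V_2')^{-1}$ are symmetric
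with spectrum in $[0,1]$. Since $S=VF$ and $S^{-1}=FV'$,
\[
M^{-1}=\Omega F_1+(I-\Omega)F_2,\qquad N^{-1}=F_1\Omega'+F_2(I-\Omega').
\]
As $\|F-I\|_\op\le K\varepsilon$, it follows that
\begin{equation}\label{eq:MN}
\|M^{-1}\|_\op,\ \|N^{-1}\|_\op\le2K,\qquad
\|M^{-1}-I\|_\op,\ \|N^{-1}-I\|_\op\le2K\varepsilon .
\end{equation}
Furthermore $\|M-N\|\le\|\tau\|\,\|G_1-G_2\|_\op\le2\varepsilon\|\tau\|$. Therefore
\[
\|M^{-1}-N^{-1}\|\le8K^2\varepsilon\|\tau\|,\qquad
\|M^{-1}\tau+\tau N^{-1}-2\tau\|\le4K\varepsilon\|\tau\| .
\]
Finally $\tr\{2\tau(X_1-X_2)\}=4\tr(HX)$ and $\|X_1\pm X_2\|\le2\sqrt p\,\|X\|$.
Substituting in \eqref{eq:dl} bounds the error by
$6K^2\varepsilon\sqrt p\,\|\tau\|\,\|X\|$, and Lemma~\ref{lem:tau} applies.
\end{proof}

Passing from the mixing measures to the mixtures gains a factor $\sqrt{k/n}$. We prove
this with a weight, which will be needed in Section 4.

\begin{lemma}\label{lem:transfer}
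Let $A\in\{I,\Psi\}$, and let $P$ and $Q$ be the laws of $T_\Sigma$ and $A^{1/2}T_I$.
For every measurable $g\ge0$,
\[
\int g\,|dP-dQ|\le C\Big(\frac kn\KL(\mu\|\nu_A)\Big)^{1/2}
\Big(\int g^{8/3}\,d(P+Q)\Big)^{3/8}.
\]
\end{lemma}

\begin{proof}
For any two probability measures, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\int g\,|dP-dQ|\le d_H(P,Q)\Big(2\int g^2\,d(P+Q)\Big)^{1/2}.
\end{equation}
If $k\ge m$, then $k/n\ge\frac12$, and it suffices to use the data processing
inequality $d_H(P,Q)^2\le\KL(\mu\|\nu_A)$.

Let $k<m$. For invertible $G,G'$, let $a_i$ be the singular values of $G'G^{-1}$. Then
\begin{equation}\label{eq:hell}
d_H(P_G,P_{G'})^2=2-2\prod_i\Big(\frac{2a_i}{1+a_i^2}\Big)^{k/2}
\le2k\sum_i(a_i-1)^2\le2k\,\|G'G^{-1}-I\|^2,
\end{equation}
where the last step uses $\tr(G'G^{-1})\le\sum a_i$. Take a coupling of $G\sim\mu$ and
$G'\sim\nu_A$ with $\E\|G-G'\|^2\le4\KL(\mu\|\nu_A)/m$. By Lemma~\ref{lem:mix}(a),
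\eqref{eq:CS} and \eqref{eq:hell},
\[
\int g\,|dP-dQ|\le\E\int g\,|dP_G-dP_{G'}|
\le2\sqrt k\;\E\Big[K\,\|G-G'\|\Big(\int g^2\,d(P_G+P_{G'})\Big)^{1/2}\Big].
\]
Apply H\"older's inequality with exponents $8$, $2$ and $8/3$, then Jensen's
inequality to the last factor, and note that $k/m\le2k/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Up to additive constants,
\[
\log\frac{d\mu}{d\nu_I}=\ell,\qquad
\log\frac{d\mu}{d\nu_\Psi}=\ell-\tfrac12\tr(HG^\top G).
\]
The derivative of $\frac12\tr(HG^\top G)$ in the direction $X$ is $\tr(HG^\top X)$,
which differs from $\tr(HX)$ by at most $\varepsilon\|H\|\|X\|$. By
Lemma~\ref{lem:grad}, the two gradients on $\mathcal L$ have norms at most
$(1+11K^2\varepsilon)\|H\|$ and $12K^2\varepsilon\|H\|$. Lemma~\ref{lem:mix}(c) gives
$\E_\mu K^4\varepsilon^2\le Cp/m$, so Proposition~\ref{prop:lsi} yields
\begin{equation}\label{eq:KL}
\KL(\mu\|\nu_I)\le C\,\frac{\|H\|^2}{m},\qquad
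\KL(\mu\|\nu_\Psi)\le C\,\frac pm\cdot\frac{\|H\|^2}{m}.
\end{equation}
Lemma~\ref{lem:transfer} with $g=1$ gives both assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:correct}]
Let $G=S^{-1}W^{1/2}/\sqrt m$, so that $h(W^{1/2})=h(SG)$. In the notation of the proof
of Lemma~\ref{lem:grad}, $\Omega=M^{-1}\frac{I+\tau}2G_1$. Thus
$\|\Omega-\frac{I+\tau}2\|_\op\le3K^2\varepsilon$ by \eqref{eq:MN}. By \eqref{eq:tensor},
$\tr\{(h(SG)-H)X\}=2\tr\{(\Omega-\frac{I+\tau}2)X_1\}$ for every $X$, and hence
\[
\|\widehat\Psi-\Psi\|\le6K^2\varepsilon\,p^{3/2}/m .
\]
Given $G$, the laws of $\widehat\Psi^{-1/2}T_\Sigma$ and $\Psi^{-1/2}T_\Sigma$ are
$P_{G\widehat\Psi^{1/2}}$ and $P_{G\Psi^{1/2}}$. Since $\Psi,\widehat\Psi\ge\frac12I$, we
have $\|\widehat\Psi^{1/2}-\Psi^{1/2}\|\le\|\widehat\Psi-\Psi\|/\sqrt2$, and so
$\|G\widehat\Psi^{1/2}\Psi^{-1/2}G^{-1}-I\|\le K^2\|\widehat\Psi-\Psi\|$. By
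\eqref{eq:hell},
\[
\dtv(\widehat\Psi^{-1/2}T_\Sigma,\Psi^{-1/2}T_\Sigma)
\le C\frac{\sqrt k\,p^{3/2}}m\,\E_\mu K^4\varepsilon\le C\sqrt{\frac{kp^4}{m^3}} .
\]
Theorem~\ref{thm:approx} gives the same bound for $\dtv(\Psi^{-1/2}T_\Sigma,T_I)$,
because $\theta^2\le kp^3/m^2$.
\end{proof}

\section{Convergence rate of $W^{-1/2}Z$}

We now show that $\theta$ is the true order of the distance for every covariance
matrix, and we identify the limiting distance when $p/m\to0$.

\begin{theorem}\label{thm:rate}
Let $m\ge2p+10$. For all $k\ge1$ and $\Sigma>0$,
\[
c\min\{1,\theta\}\le\dtv(T_\Sigma,T_I)\le C\min\{1,\theta\},\qquad
1-\dtv(T_\Sigma,T_I)\le C\theta^{-2}.
\]
\end{theorem}

\begin{corollary}\label{cor:sup}
For all $m\ge p\ge2$ and $k\ge1$,
\[
c\min\Big\{1,\sqrt{\frac{kp^3}{mn}}\Big\}\le\sup_{\Sigma>0}\dtv(T_\Sigma,T_I)
\le C\min\Big\{1,\sqrt{\frac{kp^3}{mn}}\Big\}.
\]
For $k=1$, the supremum tends to zero if and only if $p=o(m^{2/3})$.
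\end{corollary}

\begin{theorem}\label{thm:profile}
Along any sequence $(p,m,k,\Sigma)$ with $p/m\to0$,
\[
\dtv(T_\Sigma,T_I)-\erf(\theta/4)\to0,
\qquad\text{where }\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-y^2}dy .
\]
\end{theorem}

We keep the notation of Section 3. The lower bound needs the off-diagonal entries of
$F=G^{-1}$ to fluctuate, uniformly in $\Sigma$. This follows from a Cram\'er--Rao
argument.

\begin{lemma}\label{lem:CR}
If $m\ge2p+10$ and $i\ne j$, then $\E_\mu(F_{ij}^2+F_{ji}^2)\ge c/m$.
\end{lemma}

\begin{proof}
Let $X=(s_je_ie_j^\top+s_ie_je_i^\top)/(s_i^2+s_j^2)^{1/2}$, a unit vector of
$\mathcal L$. Since $s_iF_{ij}=s_jF_{ji}$, we have
$\langle F,X\rangle^2=F_{ij}^2+F_{ji}^2$.

Inversion preserves $J$ and the measure $|V|^{-(p+1)/2}dV$, and $(SG)^{-1}=FS^{-1}$. By
\eqref{eq:tensor}, under $\mu$ the matrix $F$ therefore has density $e^{-u}$ on
$\mathcal C$, where
\[
u(F)=\frac m2\|F^{-1}\|^2+\Big(m+p+\frac12\Big)\log|F|-\frac12\log|N(F)|+\text{const}.
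\]
Consider the second derivative in the direction $X$. The first term contributes
\[
m\|GXG\|^2+2m\tr(G^\top GXGXG)\le3mK^4 .
\]
The second term is concave on $\mathcal C$. For the third, apply \eqref{eq:MN} at the
point $F\in\mathcal C$ and use $\|N(X)\|\le2\sqrt p$. Its contribution is
$\frac12\tr\{(N(F)^{-1}N(X))^2\}\le8pK^2$. Thus $\partial_X^2u\le7mK^4$.

The matrix $SX$ is indefinite, so a line with direction $X$ meets $\mathcal C$ in a
bounded interval. At the endpoints $\|F^{-1}\|\to\infty$. There $e^{-u}$ decays faster
than any power of $\|F^{-1}\|$, while the derivatives of $u$ grow at most polynomially
in $\|F^{-1}\|$. Integration by parts along these lines has no boundary terms, and gives
\[
\E_\mu(\partial_Xu)^2\le7m\,\E_\mu K^4\le Cm,\qquad
\E_\mu[\langle F,X\rangle\,\partial_Xu]=1 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
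The upper bound on the distance is in Theorem~\ref{thm:approx}. For the rest we may
assume $H\ne0$. Let $P$ and $Q$ be the laws of $T_\Sigma$ and $T_I$, and consider
\[
\xi(t)=\frac{m\tr(t^\top Ht)}{\|H\|\sqrt{kn/m}} .
\]
We bound the fluctuations of $\xi$ and then show that its means under $P$ and $Q$ are
separated.

Under $P_G$ the numerator is the Gaussian quadratic form $\tr(Y^\top F^\top HFY)$. Its
mean is $kq(G)$ with $q(G)=\tr(HFF^\top)$, and its fourth central moment is at most
$Ck^2\|F^\top HF\|^4\le Ck^2K^8\|H\|^4$. Also $\|\nabla q\|\le2K^3\|H\|$. By
\eqref{eq:L4} and Lemma~\ref{lem:mix}, the fourth central moment of $kq(G)$ is at most
$Ck^4m^{-2}\|H\|^4$ under both $\mu$ and $\nu_I$. Since $k^2+k^4/m^2\le(kn/m)^2$,
\begin{equation}\label{eq:xi4}
\E_P(\xi-\E_P\xi)^4\le C,\qquad \E_Q(\xi-\E_Q\xi)^4\le C .
\end{equation}

The law $Q$ is rotation invariant and $\tr H=0$, so $\E_Q\xi=0$. Under $\mu$, the
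matrix $F^\top F=(GG^\top)^{-1}$ is invariant in law under orthogonal conjugation, so
$\E_\mu\tr(HF^\top F)=0$. Using $s_iF_{ij}=s_jF_{ji}$, we get
\[
-\E_\mu q=\E_\mu\tr\{H(F^\top F-FF^\top)\}
=\sum_{i<j}(h_i-h_j)\,\frac{s_i^2-s_j^2}{s_i^2+s_j^2}\;\E_\mu(F_{ij}^2+F_{ji}^2).
\]
The numbers $h_i-h_j$, $\tau_{ij}$ and $(s_i^2-s_j^2)/(s_i^2+s_j^2)$ have the same sign,
and the third is at least as large as the second in modulus. Lemma~\ref{lem:CR} gives
\[
-\E_\mu q\ge\frac cm\sum_{i<j}(h_i-h_j)\tau_{ij}=\frac cm\|H\|^2 .
\]
Consequently $b:=-\E_P\xi\ge c\theta$.

Write $d=\dtv(P,Q)$. Chebyshev's inequality for the event $\{\xi<-b/2\}$, together with
\eqref{eq:xi4}, gives $1-d\le Cb^{-2}\le C\theta^{-2}$. This proves the last assertion,
and also the lower bound when $\theta$ exceeds an absolute constant.

For the remaining range, use H\"older's inequality, then Lemma~\ref{lem:transfer} with
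$g=|\xi|^{3/2}$, and finally \eqref{eq:KL} and \eqref{eq:xi4}:
\[
b\le\int|\xi|\,|dP-dQ|\le(2d)^{1/3}\Big(\int|\xi|^{3/2}|dP-dQ|\Big)^{2/3}
\le Cd^{1/3}\theta^{2/3}(1+b).
\]
Hence $d\ge c\,\theta^{-2}\{b/(1+b)\}^3\ge c\,\theta/(1+\theta)^3$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sup}]
For $m\ge2p+10$, combine Theorem~\ref{thm:rate} with
$\sup_\Sigma\|H\|^2=p(p^2-1)/3$.

For $p\le m<2p+10$ we have $kp^3/(mn)\ge p^3/(m(m+1))\ge c$, so we only need to bound
the supremum below by a constant. Let $\zeta$ be standard normal and independent of the
chi variables below. The $(1,1)$ entry of $T_I$ has the law of $\zeta/\chi_{m-p+1}$, and
that of $L^{-1}Y$ has the law of $\zeta/\chi_m$. By Remark~\ref{rem:bartlett} and lower
semicontinuity of $\dtv$ under weak convergence, the supremum is at least the distance
between these two laws. That distance is positive for every pair $(p,m)$, which handles
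bounded $p$. As $p\to\infty$, we have
$\Pr(m\zeta^2\le\chi_m^2)\to\Pr(\zeta^2\le1)$. On the other hand
$(m-p+1)/m\le\frac23$ for large $p$, and concavity of $x\mapsto\Pr(\zeta^2\le x)$ gives
$\Pr(m\zeta^2\le\chi^2_{m-p+1})\le\Pr(\zeta^2\le\frac23)$. So the distance stays bounded
away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Passing to subsequences, assume $\theta\to\theta_0\in[0,\infty]$.
Theorem~\ref{thm:rate} covers $\theta_0=0$ and $\theta_0=\infty$. Otherwise
Theorem~\ref{thm:approx} allows us to replace $T_\Sigma$ by $\Psi^{1/2}T_I$, whose
density is $\gamma|\Psi|^{m/2}|\Psi+tt^\top|^{-n/2}$. Its log likelihood ratio with
respect to $T_I$ is
\[
\Lambda=\frac m2\log\Big|I-\frac Hm\Big|-\frac n2\log\Big|I-\frac{B^{-1}H}m\Big|,
\qquad B=I+tt^\top .
\]
The distance equals $\E(1-e^\Lambda)_+$ with $t=T_I$. It is therefore enough to prove
\begin{equation}\label{eq:LAN}
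\Lambda\xrightarrow{d}N(-\theta_0^2/4,\;\theta_0^2/2),
\end{equation}
because for this normal law the expectation is $\erf(\theta_0/4)$.

In the rest of the proof $W$ and $Z$ have scale $I$. Put $A=W+ZZ^\top$ and
$\kappa=k/(mn)=1/m-1/n$. The matrices $B^{-1}=W^{1/2}A^{-1}W^{1/2}$ and
$R=A^{-1/2}WA^{-1/2}$ have the same eigenvalues and orthogonally invariant laws, so we
may replace $B^{-1}$ by $R$. By the polar decomposition of a $p\times n$ Gaussian
matrix, $R$ is independent of $A$ and has the law of the upper left $p\times p$ block of
$O\Pi O^\top$. Here $O$ is Haar distributed on the orthogonal group of order $n$, and
$\Pi$ is a projection of rank $m$.

Write $R=\frac mn(I+\Delta)$. Conjugation acts irreducibly on the symmetric $n\times n$
matrices of trace zero, a space of dimension $(n-1)(n+2)/2\ge n^2/2$. Hence
$O(\Pi-\frac mnI)O^\top$, which has squared norm $mk/n$, is isotropic in that space. It
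follows that, for every fixed symmetric $p\times p$ matrix $X$,
\begin{equation}\label{eq:beta}
\E(\tr\Delta X)^2\le\frac{n^2}{m^2}\cdot\frac{mk/n}{n^2/2}\,\|X\|^2=2\kappa\|X\|^2 .
\end{equation}

With $\widetilde H=H(I-H/n)^{-1}$,
\[
\Lambda=-\sum_{j\ge2}\frac{\tr H^j}{2j}\,(m^{1-j}-n^{1-j})
-\frac n2\log\Big|I-\frac{\Delta\widetilde H}n\Big| .
\]
Since $m^{1-j}-n^{1-j}\le(j-1)\kappa m^{2-j}$ and $\|H\|_\op\le p$, the first term is
$-\theta^2/4+O(\theta^2p/m)$. By \eqref{eq:beta}, $\E\Delta_{ij}^2\le2\kappa$, so
$\E\|\Delta\widetilde H\|^2\le Cp\theta^2$. The inequality
$\big|\log|I-X|+\tr X\big|\le\|X\|^2$, valid for $\|X\|\le\frac12$, shows that the second
term is $\frac12\tr(\Delta\widetilde H)+O_P(p/n)$.

Let $H'=A^{1/2}HA^{1/2}/n$. Lemma~\ref{lem:mix}(c), with scale $I$ and $n$ degrees of
freedom, gives $\E\|H'-H\|^2\le C\|H\|^2p/n$. Also $\|\widetilde H-H\|\le2\|H\|p/n$. By
independence and \eqref{eq:beta},
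$\E\{\tr\Delta(\widetilde H-H')\}^2\le C\theta^2p/n\to0$. Finally,
\[
\tr(\Delta H')=\tr\Big\{H\Big(\frac Wm-\frac An\Big)\Big\}
=\sum_{i=1}^ph_i\Big\{\kappa\,(W_{ii}-m)-\frac{(ZZ^\top)_{ii}-k}n\Big\}.
\]
This is a linear combination of independent centered $\chi_1^2$ variables. Its
coefficients are at most $p/m\to0$ in modulus, and its variance is
$2\|H\|^2(m\kappa^2+k/n^2)=2\theta^2$. Lyapunov's theorem gives the limit
$N(0,2\theta_0^2)$, and \eqref{eq:LAN} follows.
\end{proof}

\section{Examples}

Suppose first that $\Sigma$ has the eigenvalue $\lambda$ with multiplicity $r$ and the
eigenvalue $1$ with multiplicity $p-r$. Then
\[
\|H\|^2=p\,r\,(p-r)\Big(\frac{\sqrt\lambda-1}{\sqrt\lambda+1}\Big)^2 .
\]
Take $k=1$ and $m\ge2p+10$. By Theorem~\ref{thm:rate}, a single spike moves the law by
at most $Cp/m$, however large the spike is. In contrast, $\lambda=2$ and
$r=\lfloor p/2\rfloor$ give a distance of order $\min\{1,p^{3/2}/m\}$. So the worst
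possible order already occurs at condition number two.

Next consider the worst case itself. If $p/m\to0$, Theorem~\ref{thm:profile} and
Lemma~\ref{lem:h} give
\[
\sup_{\Sigma>0}\dtv(T_\Sigma,T_I)=\erf\Big(\sqrt{\frac{k\,p(p^2-1)}{48\,mn}}\Big)+o(1),
\]
and this value is approached in the Bartlett limit of Remark~\ref{rem:bartlett}. For
one vector and $p^3/m^2\to a$, the limit is $\erf(\sqrt{a/48})$. By Remark~\ref{rem:F}
the formula also covers the matrix $F$ ratio. For two samples of equal size, $k=m$,
with $p^3/m\to a$, the limit is $\erf(\sqrt{a/96})$. The threshold thus falls from
$p\asymp m^{2/3}$ for one vector to $p\asymp m^{1/3}$ for a whole second sample.

\section{Conclusion}

Studentization by the symmetric root of a Wishart matrix removes the scale of $\Sigma$
and leaves its whole shape identifiable. For $m\ge2p+10$, the size of the remaining
dependence is governed by the score matrix $h(\Sigma^{1/2})$, which is a logarithmic
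gradient of the Jacobian factor in the density of $W^{1/2}$. For a single vector the
statistic is uniformly asymptotically pivotal exactly when $p=o(m^{2/3})$, and the
corrected statistic remains so when $p=o(m^{3/4})$.

Three questions are not settled here. We do not know whether the exponent $3/4$ for
the corrected statistic is sharp. When $p/m$ has a positive limit below $1/2$, we have
the order of the distance but no formula for its limit. Finally, the Bartlett limit is
the worst case asymptotically when $p/m\to0$, and it would be interesting to know
whether it is so for every finite $p$, $m$ and $k$.

\end{document}
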